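# THE ALTERNATING CQ ALGORITHM WITH VARIABLE STEPSIZES: CONVERGENCE IN FINITE DIMENSIONS AND DIVERGENCE IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how freely the stepsizes of the alternating CQ algorithm for a consistent split equality problem can be chosen. In finite dimensions, the iterates converge along a path of finite length for all closed convex sets and all stepsize sequences in compact subintervals of $(0,2/\|A\|^2)$ and $(0,2/\|B\|^2)$. This extends to a variant whose dynamic stepsize uses no operator norms. It also extends to the cyclic block proximal gradient method, with any number of blocks and analogous stepsizes, for solvable finite-dimensional convex problems whose smooth part has a Lipschitz gradient. No error bound, Kurdyka–Łojasiewicz inequality or bounded level set is assumed. In Hilbert spaces, the two-block algorithm converges weakly if the stepsizes also have bounded variation. Without this condition, or with three blocks and a constant stepsize, the iterates can tend to infinity.

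**Keywords.** Split equality problem; Alternating CQ algorithm; Dynamic stepsize; Block coordinate descent; Finite length.

## 1. Introduction

Consider bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ between real Hilbert spaces, and nonempty closed convex sets $C\subseteq H_1$ and $Q\subseteq H_2$. The split equality problem (SEP) of Moudafi [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. We write $\Gamma$ for the solution set of (1.1) and suppose that $\Gamma\neq\emptyset$.

The method proposed in [1] is the alternating CQ algorithm, which we write with one stepsize for each block:

$$\begin{cases}x_{k+1}=P_C(x_k-\lambda_kA^*(Ax_k-By_k)),\\ y_{k+1}=P_Q(y_k+\mu_kB^*(Ax_{k+1}-By_k)).\end{cases} \tag{1.2}$$

Moudafi proved weak convergence when $\lambda_k=\mu_k$ is *nondecreasing* and lies in $(\varepsilon,\min\{1/\|A\|^2,1/\|B\|^2\}-\varepsilon)$. A related proximal scheme was analysed in [3].

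When both blocks are updated from the same residual, much more freedom is available. Dong, He and Zhao [4] and Vuong, Strodiot and Nguyen [5] gave dynamic stepsizes that require no operator norms. In 2020, Zhong, Peng, Dong and Qin [6] combined such a stepsize with reflections in $C$ and $Q$; see also [7]. The analysis in [6] works because the distance to every solution decreases, whatever the current stepsize is. For (1.2), the corresponding distance depends on the stepsize. The algorithm is nevertheless quoted without the monotonicity requirement, for instance in [6]. This raises the question of whether (1.2) converges when its stepsizes vary freely.

The question belongs to a wider one, since (1.2) is a cyclic block coordinate method. Luo and Tseng [8] proved convergence of the iterates of coordinate descent for structured convex problems with polyhedral constraints, and Tseng and Yun [9] treated block methods under an error bound. Beck and Tetruashvili [10] obtained $O(1/k)$ bounds on the objective values, with constants depending on the size of a level set. Convergence of bounded iterates is also known under the Kurdyka–Łojasiewicz (KL) inequality [11, 12]. However, convex functions need not satisfy that inequality [13], and exact coordinate minimization can fail to converge for a smooth convex function on the plane [14].

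We impose on (1.2) the conditions

$$0<\underline\lambda\le\lambda_k,\mu_k\le\overline\lambda<\infty,\qquad \lambda_k\|A\|^2\le\gamma,\qquad \mu_k\|B\|^2\le\gamma, \tag{1.3}$$

where $\gamma\in(0,2)$, and prove the following.

1. If $H_1$ and $H_2$ are finite-dimensional, (1.3) alone gives convergence and finite length. The same holds for a norm-free variant and for the cyclic block proximal gradient method on solvable convex problems of the form (3.1) (Theorem 3.5). More generally, for a convex function on $\mathbb R^d$ that has a minimizer, the KL assumption can be removed from the abstract convergence theorem of [11] (Theorem 3.4).
2. In Hilbert spaces, (1.3) gives weak convergence if the stepsizes have bounded variation (Theorem 3.6). For a common stepsize, no weaker condition that is preserved by repeating terms suffices (Theorem 4.3).
3. In Hilbert spaces, the three-block algorithm can diverge with a constant stepsize, however small (Example 4.4).

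The main tool is a length bound for approximate projections onto nested convex sets. For exact projections, such a bound follows from the theory of self-contracted curves [15, 16], which was applied to proximal gradient methods in [17] and extended to small relaxations of self-contractedness in [18]. We take from Manselli and Pucci [15] the idea of integrating a support function. The new ingredient is an induction on the dimension, which allows each step to exceed the distance to the next set by an arbitrary fixed factor.

Section 2 collects the notation and basic facts. Section 3 contains the algorithms and the convergence theorems. Section 4 gives the examples of divergence, and Section 5 concludes.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $X$. Then $u=P_Kz$ if and only if $u\in K$ and $\langle z-u,w-u\rangle\le0$ for all $w\in K$. If $K$ is a cone, it follows that

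$$\langle z-P_Kz,w\rangle\le0\qquad(w\in K). \tag{2.1}$$

For a proper lower semicontinuous (lsc) convex function $g$, the point $u=\operatorname{prox}_{\lambda g}z$ is characterized by $(z-u)/\lambda\in\partial g(u)$.

**Lemma 2.1** (Opial; see [19]). *Let $K\subseteq X$ be nonempty. If $\|z_k-w\|$ converges for each $w\in K$, and all weak sequential cluster points of $\{z_k\}$ lie in $K$, then $\{z_k\}$ converges weakly to a point of $K$.*

**Lemma 2.2** (see [20]). *If nonnegative numbers satisfy $a_{k+1}\le(1+\sigma_k)a_k+\epsilon_k$ with $\sum_k(\sigma_k+\epsilon_k)<\infty$, then $\{a_k\}$ converges.*

**Definition 2.3.** Let $F:X\to(-\infty,\infty]$ and $c\ge1$. Suppose that the values $F(z_k)$ are finite and nonincreasing, and put $\ell_k=(F(z_k)-F(z_{k+1}))^{1/2}$. We call $\{z_k\}$ a *$c$-descent sequence* for $F$ if, for every $k$,

$$\|z_{k+1}-z_k\|\le c\,\ell_k, \tag{2.2}$$

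$$F(z_k)-F(w)\le c\,\ell_k\big(\ell_k+\|w-z_k\|\big)\qquad(w\in X). \tag{2.3}$$

For convex $F$, this includes the sequences considered in [11], which satisfy

$$a\|z_{k+1}-z_k\|^2\le\ell_k^2,\qquad \operatorname{dist}(0,\partial F(z_{k+1}))\le b\|z_{k+1}-z_k\|$$

for some $a,b>0$. Indeed, the subgradient inequality at $z_{k+1}$ gives

$$F(z_k)-F(w)\le\ell_k^2+b\|z_{k+1}-z_k\|\big(\|z_{k+1}-z_k\|+\|w-z_k\|\big).$$

## 3. Main results

We begin with a version of (1.2) that uses one projection for each block, no line search and no operator norms.

---

**Algorithm 1.** An alternating projection method with a dynamic stepsize

**Step 0.** Choose $(x_0,y_0)\in C\times Q$, $\gamma\in(0,2)$ and $0<\underline\lambda\le\overline\lambda$. Set $k=0$.

**Step 1.** Choose any $\lambda_k,\mu_k\in[\underline\lambda,\overline\lambda]$ and compute

$$\begin{aligned}p_k&=P_C(x_k-\lambda_kA^*(Ax_k-By_k))-x_k,& x_{k+1}&=x_k+\alpha_kp_k,\\ q_k&=P_Q(y_k+\mu_kB^*(Ax_{k+1}-By_k))-y_k,& y_{k+1}&=y_k+\beta_kq_k,\end{aligned}$$

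where

$$\alpha_k=\min\Big\{1,\frac{\gamma\|p_k\|^2}{\lambda_k\|Ap_k\|^2}\Big\},\qquad \beta_k=\min\Big\{1,\frac{\gamma\|q_k\|^2}{\mu_k\|Bq_k\|^2}\Big\}.$$

A fraction with zero denominator is read as $+\infty$.

**Step 2.** Increase $k$ by one and return to Step 1.

---

Under (1.3) we have $\alpha_k=\beta_k=1$, so Algorithm 1 reduces to (1.2).

The analysis applies equally to the problem

$$\min_{z=(x^1,\dots,x^m)\in X}F(z):=f(z)+\sum_{i=1}^mg_i(x^i). \tag{3.1}$$

Here $X=X_1\times\dots\times X_m$ is a product of Hilbert spaces, $f$ is convex with an $L$-Lipschitz gradient, and the $g_i$ are proper, lsc and convex. We assume that $F$ attains its minimum $F^*$. The next method is of the type studied in [9, 10, 12].

---

**Algorithm 2.** A cyclic block proximal gradient method

**Step 0.** Choose $z_0\in\operatorname{dom}F$ and set $k=0$.

**Step 1.** Put $z_{k,0}=z_k$. For $i=1,\dots,m$, compute

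$$p_{k,i}=\operatorname{prox}_{\lambda_{k,i}g_i}\big(x_k^i-\lambda_{k,i}\nabla_if(z_{k,i-1})\big)-x_k^i,$$

and obtain $z_{k,i}$ by adding $\alpha_{k,i}p_{k,i}$ to the $i$th block of $z_{k,i-1}$.

**Step 2.** Put $z_{k+1}=z_{k,m}$, increase $k$ by one and return to Step 1.

---

The parameters may be chosen in any way such that, for some fixed $\tau\in(0,1)$,

$$\begin{gathered}\tau\le\lambda_{k,i}\le1/\tau,\qquad\tau\le\alpha_{k,i}\le1,\\ f(z_{k,i})-f(z_{k,i-1})-\alpha_{k,i}\langle\nabla_if(z_{k,i-1}),p_{k,i}\rangle\le(1-\tau)\frac{\alpha_{k,i}}{\lambda_{k,i}}\|p_{k,i}\|^2.\end{gathered} \tag{3.2}$$

The last inequality holds whenever $\lambda_{k,i}L_i\le2(1-\tau)$, where $L_i$ is a Lipschitz constant of $\nabla_if$ in the $i$th block.

Algorithm 1 is the case in which $f(x,y)=\frac12\|Ax-By\|^2$ and $g_1,g_2$ are the indicator functions of $C,Q$. Fix a positive $L\ge\|A\|^2+\|B\|^2$. Then $\alpha_k,\beta_k\ge\min\{1,\gamma/(\overline\lambda L)\}$. For the first block, the left side of the last inequality in (3.2) is

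$$\tfrac12\alpha_k^2\|Ap_k\|^2\le\frac\gamma2\,\frac{\alpha_k}{\lambda_k}\|p_k\|^2,$$

and likewise for the second. Hence (3.2) holds with $\tau$ depending only on $\gamma,\underline\lambda,\overline\lambda,L$.

**Lemma 3.1.** *Under (3.2), Algorithm 2 generates a $c$-descent sequence for $F$, with $c=\tau^{-3/2}(\tau^{-1}+\sqrt m\,L)$. Moreover, if $\Delta_k=F(z_k)-F^*$ and $R=\operatorname{dist}(z_0,\operatorname{argmin}F)$, then*

$$\Delta_k\le c\big(R+2c\sqrt{\Delta_0}\big)\sqrt{\Delta_0/\log(k+2)}. \tag{3.3}$$

*Proof.* Fix $k$ and omit it from $p_{k,i},\lambda_{k,i},\alpha_{k,i}$. We have

$$\xi_i:=-p_i/\lambda_i-\nabla_if(z_{k,i-1})\in\partial g_i(x_k^i+p_i),$$

so $e_i:=g_i(x_k^i)-g_i(x_k^i+p_i)+\langle\xi_i,p_i\rangle\ge0$. Convexity gives

$$g_i(x_k^i+\alpha_ip_i)-g_i(x_k^i)\le\alpha_i(\langle\xi_i,p_i\rangle-e_i).$$

Adding (3.2) and summing over $i$, we obtain

$$F(z_k)-F(z_{k+1})\ge\tau\sum_ie_i+\tau^3\|p\|^2, \tag{3.4}$$

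where $p=(p_1,\dots,p_m)$. This proves (2.2).

The subgradient inequalities for $f$ and the $g_i$ give, with $\xi=(\xi_1,\dots,\xi_m)$,

$$F(w)\ge F(z_k)-\sum_ie_i+\langle\nabla f(z_k)+\xi,w-z_k\rangle.$$

Since $\|z_{k,i-1}-z_k\|\le\|p\|$, we have $\|\nabla f(z_k)+\xi\|\le(\tau^{-1}+\sqrt m\,L)\|p\|$. Now (2.3) follows from (3.4).

Let $z^*$ be the minimizer nearest to $z_0$. Since $\sum_j\ell_j^2\le\Delta_0$, (2.2) gives $\|z_j-z^*\|\le R+c\sqrt{j\Delta_0}$. For $j\le k$, (2.3) therefore yields

$$\Delta_k\le\Delta_j\le c\big(R+2c\sqrt{\Delta_0}\big)\sqrt{j+1}\,\ell_j.$$

Square this, divide by $j+1$ and sum over $j\le k$ to get (3.3). □

The next lemma is the core of the paper. Roughly, if each step of a path enters a half-space that the path never leaves, then one of these half-spaces excludes an earlier point by a fixed fraction of the whole length. The error term in (3.5) makes an induction possible.

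**Lemma 3.2.** *For each $\delta\in(0,1]$ and integer $d\ge0$, there is $\varepsilon_d\in(0,\delta/2]$ with the following property. Let $N\ge1$, $0=s_0\le\dots\le s_N=T$ and $h_k=s_{k+1}-s_k$. Suppose that $z_0,\dots,z_N,n_0,\dots,n_{N-1}\in\mathbb R^d$ satisfy $\|n_k\|\le1$, $\|z_{k+1}-z_k\|\le h_k$ and*

$$\langle n_k,z_j-z_k\rangle\ge\delta h_k-\varepsilon_d(s_j-s_k)\qquad(0\le k<j\le N). \tag{3.5}$$

*Then there are $0\le i\le k<N$ such that*

$$\Theta(i,k):=\langle n_k,z_k-z_i\rangle+\delta h_k\ge\varepsilon_dT.$$

*Proof.* For $d=0$ take $\varepsilon_0=\delta/2$. Then (3.5) with $j=k+1$ forces $T=0$, and the assertion holds.

Let $d\ge1$, and put

$$\rho=\frac{\varepsilon_{d-1}}2,\qquad \varepsilon=\varepsilon_d=2^{-d-3}\Big(\frac\rho8\Big)^{d+1}\frac{\rho^d}{d!}.$$

Note that $\rho\le\delta/4$ and $\varepsilon\le\rho/8$. Suppose, for a contradiction, that

$$\Theta(i,k)<\varepsilon T\qquad(0\le i\le k<N). \tag{3.6}$$

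Since $\Theta(k,k)\ge0$, we have $T>0$.

*Step 1: flat intervals.* For an interval $I=\{a,\dots,b\}\subseteq\{0,\dots,N-1\}$, write $|I|=s_{b+1}-s_a$. Call $I$ *flat* if some unit vector $v$ satisfies $|\langle n_k,v\rangle|\le\rho$ for all $k\in I$.

If $I$ is flat, project $z_a,\dots,z_{b+1}$ and $n_a,\dots,n_b$ onto $v^\perp$. Each product $\langle n_k,z_j-z_k\rangle$ changes by at most $\rho|s_j-s_k|$. As $\varepsilon+\rho\le\varepsilon_{d-1}$, the induction hypothesis applies to the projected data. Undoing the projection costs at most $\rho|I|$. Hence

$$\text{every nonempty flat } I \text{ contains } i\le k \text{ with } \Theta(i,k)\ge\rho|I|. \tag{3.7}$$

*Step 2: a partition.* Starting from $0$, repeatedly remove the shortest initial interval that is not flat. This partitions $\{0,\dots,N-1\}$ into nonflat intervals, followed by at most one flat interval. By (3.6) and (3.7), the latter has length at most $\varepsilon T/\rho\le T/2$. So the nonflat intervals have total length at least $T/2$.

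Let $I=\{a,\dots,b\}$ be one of them. If $h_b\ge|I|/2$, then $\Theta(b,b)\ge\rho|I|/2$. Otherwise, $\{a,\dots,b-1\}$ is flat and has length greater than $|I|/2$, so (3.7) applies. In either case we can fix $i\le k$ in $I$ with

$$\Theta(i,k)\ge\rho|I|/2. \tag{3.8}$$

Let $D$ be the convex hull of $0$ and the $n_p$, $p\in I$. Since $I$ is not flat, every proper subspace is at distance greater than $\rho$ from some such $n_p$. Choosing $d$ of these vectors successively gives a determinant of absolute value at least $\rho^d$. Thus

$$\operatorname{vol}D\ge\rho^d/d!. \tag{3.9}$$

*Step 3: a penalized support function.* For $0\le l\le N$ and $n\in\mathbb R^d$, define

$$\varphi_l(n)=\min_{0\le j\le N}\big\{\langle n,z_j\rangle+\varepsilon t_l(j)\big\},\qquad t_l(j)=\begin{cases}s_j,&j\ge l,\\2T,&j<l.\end{cases}$$

These functions are concave, and

$$\varphi_0\le\varphi_1\le\dots\le\varphi_N\le\varphi_0+2\varepsilon T. \tag{3.10}$$

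With $I$ as in Step 2, every $p\in I$ and every $j$ satisfy

$$\langle n_p,z_j-z_p\rangle+\varepsilon t_{b+1}(j)\ge\delta h_p+\varepsilon s_p. \tag{3.11}$$

For $j>p$, this follows from (3.5) and $t_{b+1}(j)\ge s_j$. For $j\le p$, it follows from (3.6) and $t_{b+1}(j)=2T$.

Consider the concave function

$$\chi(n)=\varphi_{b+1}(n)-\langle n,z_i\rangle-\varepsilon s_a.$$

By (3.11), $\chi(n_p)\ge\langle n_p,z_p-z_i\rangle+\delta h_p$ for $p\in I$. Hence $\chi(n_p)\ge-|I|$, and $\chi(n_k)\ge\rho|I|/2$ by (3.8). Also $\chi(0)\ge0$. Concavity now gives

$$\chi(n)\ge\Big(\Big(1-\frac\rho8\Big)\frac\rho2-\frac\rho8\Big)|I|\ge\frac\rho4|I|\qquad\text{for }n\in D':=\Big(1-\frac\rho8\Big)n_k+\frac\rho8D.$$

Taking $j=i$ in the definition of $\varphi_a$ gives $\varphi_a(n)\le\langle n,z_i\rangle+\varepsilon s_a+\varepsilon|I|$. Therefore $\varphi_{b+1}-\varphi_a\ge\rho|I|/8$ on $D'$.

The set $D'$ lies in the unit ball $\mathbb B$, so (3.9) and (3.10) imply

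$$\int_{\mathbb B}(\varphi_{b+1}-\varphi_a)\,dn\ge\Big(\frac\rho8\Big)^{d+1}\frac{\rho^d}{d!}|I|=2^{d+3}\varepsilon|I|.$$

Sum over the nonflat intervals and use (3.10) and $\operatorname{vol}\mathbb B\le2^d$. This gives $2^{d+1}\varepsilon T\ge2^{d+2}\varepsilon T$, a contradiction. □

**Lemma 3.3.** *For each $d\ge1$ and $\delta\in(0,1]$, there is $\Lambda=\Lambda(d,\delta)$ with the following property. Let $K_0\supseteq\dots\supseteq K_N$ be closed convex subsets of $\mathbb R^d$, and let $z_k\in K_k$ satisfy*

$$\|z_{k+1}-z_k\|\le h_k\le\delta^{-1}\operatorname{dist}(z_k,K_{k+1})\qquad(0\le k<N).$$

*Then $\sum_{k<N}h_k\le\Lambda\operatorname{dist}(z_0,K_N)$.*

*Proof.* Put $s_k=\sum_{j<k}h_j$ and $\varepsilon=\varepsilon_d$. Let $n_k$ be the unit vector pointing from $z_k$ to $P_{K_{k+1}}z_k$, or $0$ if these points coincide. Then $\langle n_k,w-z_k\rangle\ge\delta h_k$ for all $w\in K_{k+1}$.

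For $1\le b\le N$, Lemma 3.2 applied to $z_0,\dots,z_b$ gives $i\le k<b$ such that $\langle n_k,w-z_i\rangle\ge\varepsilon s_b$ for all $w\in K_b$. Denoting this $i$ by $i(b)$, we have

$$\operatorname{dist}(z_{i(b)},K_b)\ge\varepsilon s_b. \tag{3.12}$$

Translate so that $P_{K_N}z_0=0$, and put $R=\|z_0\|$ and $\sigma_k=R+s_k$. Every $K_k$ contains $0$, so $\delta h_k\le\|z_k\|\le\sigma_k$. Consequently,

$$\sigma_{k+1}\le(2/\delta)\sigma_k. \tag{3.13}$$

This settles the case $R=0$. Assume $R>0$.

Put $b_0=0$, and let $b_{j+1}$ be the first index $b$ with $\sigma_b>(2/\varepsilon)\sigma_{b_j}$, as long as one exists. This defines $b_0<\dots<b_J$. For $j\ge1$, we have $s_{b_j}\ge\sigma_{b_j}/2$. By (3.12), the points $u_j=z_{i(b_j)}$ satisfy

$$\sigma_{b_j}\ge\|u_j\|\ge\operatorname{dist}(u_j,K_{b_j})\ge\varepsilon\sigma_{b_j}/2.$$

If $1\le j<l\le J$, then $\|u_l\|>\sigma_{b_j}\ge\|u_j\|$. Hence $i(b_l)>b_j$, so $u_l\in K_{b_j}$. By convexity, $\|u_j\|u_l/\|u_l\|\in K_{b_j}$. It follows that

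$$\Big\|\frac{u_j}{\|u_j\|}-\frac{u_l}{\|u_l\|}\Big\|\ge\frac\varepsilon2.$$

Comparing volumes gives $J\le(1+4/\varepsilon)^d$. Finally, (3.13) and the choice of the $b_j$ give $\sigma_N\le(4/(\delta\varepsilon))^{J+1}R$. □

**Theorem 3.4.** *Let $F:\mathbb R^d\to(-\infty,\infty]$ be proper, lsc and convex, and attain its minimum $F^*$. Every $c$-descent sequence for $F$ converges to a minimizer. Moreover,*

$$\sum_{k=0}^\infty\|z_{k+1}-z_k\|\le K D_0,\qquad\sum_{k=0}^\infty\big(F(z_k)-F^*\big)\le K D_0^2, \tag{3.14}$$

*where $D_0=\operatorname{dist}(z_0,\operatorname{argmin}F)+(F(z_0)-F^*)^{1/2}$ and $K$ depends only on $d$ and $c$.*

*Proof.* Put $r=\lceil8c\rceil$, $b=c+c^2\sqrt{r+1}$ and $K_k=\{w:F(w)\le F(z_k)\}$.

For a given $k$, let $\sigma=(\sum_{i=k}^{k+r}\ell_i^2)^{1/2}$. By (2.2), $\|z_{k+r+1}-z_k\|\le c\sqrt{r+1}\,\sigma$. Taking $w=z_{k+r+1}$ in (2.3) gives $\sigma^2\le b\ell_k\sigma$. Thus

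$$\ell_i\le b\ell_k\qquad(k\le i\le k+r). \tag{3.15}$$

Call $k$ *good* if $\ell_i\ge\ell_k/2$ for all $k\le i<k+r$. In that case $F(z_k)-F(z_{k+r})\ge2c\ell_k^2$, and (2.3) gives

$$\operatorname{dist}(z_k,K_{k+r})\ge\ell_k. \tag{3.16}$$

Starting at $0$, move through the indices as follows. From a good $k$, jump to $k+r$. From any other $k$, jump to the first $i>k$ with $\ell_i<\ell_k/2$; here $i<k+r$. Define the cost of a jump from $k$ to $k'$ as $\sum_{k\le i<k'}\ell_i$. By (3.15), it is at most $rb\ell_k$. A finite or infinite run of jumps of the second kind, starting at $k$, therefore costs at most $2rb\ell_k$.

If no good index is visited, then $\sum_k\ell_k\le2rb\ell_0$. Otherwise, let $k_0<k_1<\cdots$ be the good indices visited. The cost before $k_0$ is at most $2rb\ell_0$. The cost from $k_j$ to $k_{j+1}$, or to infinity if $k_j$ is the last one, is at most

$$rb\ell_{k_j}+2rb\ell_{k_j+r}\le3rb^2\ell_{k_j}.$$

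Put $\delta=1/(3crb^2)$ and $h_j=\ell_{k_j}/\delta$. By (2.2) and (3.16), Lemma 3.3 applies to the points $z_{k_0},\dots,z_{k_J},z_{k_J+r}$ and their sublevel sets, whenever $k_J$ is defined. All these sets contain $\operatorname{argmin}F$. Hence

$$c\sum_k\ell_k\le2crb\ell_0+\sum_jh_j\le2crb\ell_0+\Lambda\big(\operatorname{dist}(z_0,\operatorname{argmin}F)+2crb\ell_0\big).$$

Since $\ell_0\le D_0$, in both cases $\sum_k\ell_k\le K'D_0$ with $K'=K'(d,c)$.

By (2.2), the first estimate in (3.14) holds, and $z_k$ converges to some $\bar z$. Since $\ell_k\to0$, (2.3) and lower semicontinuity show that $\bar z$ is a minimizer. Summing (2.3) with $w=\bar z$ gives

$$\sum_k(F(z_k)-F^*)\le c(1+c)\Big(\sum_k\ell_k\Big)^2,$$

which proves the second estimate. □

**Theorem 3.5.**

(i) *If $X$ is finite-dimensional, (3.1) has a minimizer and (3.2) holds, then the iterates of Algorithm 2 converge to a minimizer. They satisfy (3.14) with $K$ depending only on $\dim X,m,\tau,L$.*

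(ii) *If $H_1,H_2$ are finite-dimensional and $\Gamma\ne\emptyset$, then the iterates $z_k=(x_k,y_k)$ of Algorithm 1 converge to a point of $\Gamma$, and*

$$\sum_{k=0}^\infty\|z_{k+1}-z_k\|\le K\operatorname{dist}(z_0,\Gamma),\qquad\|Ax_k-By_k\|^2\le\frac{K\operatorname{dist}(z_0,\Gamma)^2}{k+1}.$$

*Here $K$ depends only on the dimensions, on $\gamma,\underline\lambda,\overline\lambda$, and on an upper bound for $\|A\|$ and $\|B\|$. In particular, in finite dimensions (1.2) converges under (1.3) from every starting point.*

*Proof.* Part (i) follows from Lemma 3.1 and Theorem 3.4. In part (ii), $F^*=0$ and $F(z_0)\le\frac L2\operatorname{dist}(z_0,\Gamma)^2$. Also $(k+1)F(z_k)\le\sum_jF(z_j)$, because the values decrease. So the estimates follow from (3.14). The last assertion holds because one step of (1.2) produces a point of $C\times Q$. □

The bound $\gamma<2$ cannot be relaxed. For $A=B=1$ on $\mathbb R$, $C=\mathbb R$, $Q=\{0\}$, $y_0=0$ and $\lambda_k=2$, the iteration (1.2) gives $x_{k+1}=-x_k$.

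We now turn to Hilbert spaces. The next proof combines a Moudafi-type estimate [1] with Lemma 3.1 and the variable metric argument of [20].

**Theorem 3.6.** *Let $H_1,H_2,H_3$ be Hilbert spaces and $\Gamma\neq\emptyset$. If (1.3) holds and*

$$\sum_k\big(|\lambda_{k+1}-\lambda_k|+|\mu_{k+1}-\mu_k|\big)<\infty,$$

*then the iterates of (1.2) converge weakly to a point of $\Gamma$.*

*Proof.* We may assume that $z_0\in C\times Q$. Write $Gz=Ax-By$. By Lemma 3.1, $\|Gz_k\|$ decreases to $0$ and $\sum_k\|z_{k+1}-z_k\|^2<\infty$. In particular, every weak sequential cluster point lies in $\Gamma$.

Choose $\theta>0$ with $(1+\theta)\gamma<2$, and put

$$U_k(z)=\frac{\|x\|^2}{\lambda_k}+\frac{\|y\|^2}{\mu_k}-\|Ax\|^2+\frac{1+\theta^{-1}}2\|Gz\|^2.$$

Since $Ax=By+Gz$, we have

$$\|Ax\|^2\le\tfrac12\|Ax\|^2+\tfrac{1+\theta}2\|By\|^2+\tfrac{1+\theta^{-1}}2\|Gz\|^2.$$

Thus $U_k(z)\ge(1-(1+\theta)\gamma/2)\|z\|^2/\overline\lambda$. By bounded variation, $U_{k+1}\le(1+\sigma_k)U_k$ for a summable sequence $\sigma_k\ge0$. Also, $U_k$ converges uniformly on bounded sets to the square $U$ of an equivalent Hilbert norm.

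Fix $z^*=(x^*,y^*)\in\Gamma$, and put $a_k=A(x_k-x^*)$ and $b_k=B(y_k-y^*)$. The projection inequalities give

$$\begin{aligned}&\frac{\|x_{k+1}-x^*\|^2-\|x_k-x^*\|^2}{\lambda_k}+\frac{\|y_{k+1}-y^*\|^2-\|y_k-y^*\|^2}{\mu_k}\\&\quad\le-2\langle a_k-b_k,a_{k+1}\rangle+2\langle a_{k+1}-b_k,b_{k+1}\rangle\\&\quad=\|a_{k+1}\|^2-\|a_k\|^2+\epsilon_k-\|a_{k+1}-b_k\|^2-\|a_{k+1}-b_{k+1}\|^2,\end{aligned}$$

where $\epsilon_k=\|a_{k+1}-a_k\|^2+\|b_{k+1}-b_k\|^2$ is summable. As $\|Gz_k\|$ is nonincreasing,

$$U_{k+1}(z_{k+1}-z^*)\le(1+\sigma_k)\big(U_k(z_k-z^*)+\epsilon_k\big).$$

By Lemma 2.2, $U_k(z_k-z^*)$ converges. Hence $\{z_k\}$ is bounded and $U(z_k-z^*)$ converges. Lemma 2.1, applied in the norm $U^{1/2}$, completes the proof. □

## 4. Examples of divergence

Consider the problem of finding $x^i\in C_i\subseteq X_i$ with $Gz:=\sum_{i=1}^mA_ix^i=0$, where $\|A_i\|\le1$. Its alternating CQ algorithm with a common stepsize is

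$$x_{k+1}^i=P_{C_i}\Big(x_k^i-\lambda_kA_i^*\Big(\sum_{j<i}A_jx_{k+1}^j+\sum_{j\ge i}A_jx_k^j\Big)\Big),\qquad i=1,\dots,m. \tag{4.1}$$

For $m=2$, $A_1=A$ and $A_2=-B$, this is (1.2) with $\lambda_k=\mu_k$.

In our examples, $X_1=\mathbb R\times W$ for a Hilbert space $W$, and $C_i=X_i$ for $i\ge2$. We write $(t,w)$ for the first block of $z$. There will be a bounded linear map $E:W\to X$ such that $Ew$ has first block $(0,w)$ and, for some constant $b_0$,

$$GE=0,\qquad\|z-Ew\|\le b_0\|Gz\|\quad(z\in X). \tag{4.2}$$

Define $M_\lambda:X\to X$ and $T_\lambda:W\to W$ by

$$(M_\lambda z)^i=x^i+\lambda\sum_{j<i}A_i^*A_jx^j,\qquad T_\lambda=E^*M_\lambda E.$$

A *repetition* of a sequence is obtained by repeating each term a finite positive number of times, in the original order.

**Lemma 4.1.** *Assume (4.2), and let $\{\theta_j\}_{j\ge1}$ lie in a compact subinterval of $(0,2)$. Suppose that $v_j\in W$ tend to $0$ in norm, and that $\xi_j=T_{\theta_j}^*v_j$ satisfy $\xi_1\ne0$ and*

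$$\langle\xi_{i+1}-\xi_i,v_j\rangle\ge0\qquad(i\le j). \tag{4.3}$$

*Then there are a closed convex cone $C_1$, a starting point and a repetition $\{\lambda_k\}$ of $\{\theta_j\}$ for which the iterates of (4.1) satisfy $\|z_k\|\to\infty$, although $0$ is a solution.*

*Proof.* Put $\zeta_i=\xi_{i+1}-\xi_i$ and $\psi_j(z)=\langle M_{\theta_j}z,Ev_j\rangle$. Then $\psi_j(Ew)=\langle\xi_j,w\rangle$. Let $\mathbf e\in X$ have first block $(1,0)$ and all other blocks zero. Choose $w_0$ so that $z_0=\mathbf e+Ew_0$ satisfies $\psi_1(z_0)=3$. Then choose $\eta_1\in(0,1]$ with $\eta_1\sup_i|\langle\zeta_i,w_0\rangle|\le1$.

For numbers $\eta_1\ge\eta_2\ge\dots>0$ and integers $0=k_0<k_1<\cdots$, to be fixed below, define

$$C_1=\{(t,w):t+\eta_i\langle\zeta_i,w\rangle\ge0\ \text{ for all }i\},\qquad\lambda_k=\theta_j\quad(k_{j-1}\le k<k_j).$$

The cone $S=\prod_iC_i$ contains $0$ and $z_0$. By Lemma 3.1, there are numbers $r_k\to0$ and $b$, *independent of the remaining choices*, such that

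$$\|Gz_k\|\le r_k,\qquad\|\nu_k\|\le b,\quad\text{where }\nu_k=M_{\lambda_k}(z_k-z_{k+1})-\lambda_kG^*Gz_k.$$

Using (4.2) and enlarging $b$, we also have, for all $i,j,z$,

$$|\langle\zeta_i,v_j\rangle|\le b,\qquad|t|\le b\|Gz\|,\qquad|\psi_j(z)-\langle\xi_j,w\rangle|\le b\|Gz\|.$$

Each block of $\nu_k$ is the difference between the point projected in (4.1) and its projection. So (2.1) gives $\langle\nu_k,z\rangle\le0$ for all $z\in S$. By (4.3) and the monotonicity of $\eta_i$, the point $Ev_j+b\eta_{j+1}\mathbf e$ lies in $S$. Since $GE=0$, it follows that

$$\psi_j(z_k)-\psi_j(z_{k+1})=\langle\nu_k,Ev_j\rangle\le b^2\eta_{j+1}\qquad(k_{j-1}\le k<k_j). \tag{4.4}$$

At $z=z_{k_j}$, the $j$th constraint of $C_1$ gives

$$\psi_j(z)-\psi_{j+1}(z)\le-\langle\zeta_j,w\rangle+2b\|Gz\|\le3b\,r_{k_j}/\eta_j. \tag{4.5}$$

Now make the choices recursively. Given $\eta_j$, choose $k_j>k_{j-1}$ with $3b\,r_{k_j}/\eta_j\le2^{-j}$. Then choose $\eta_{j+1}\in(0,\eta_j]$ with $b^2\eta_{j+1}k_j\le2^{-j}$. Summing (4.4) and (4.5) gives $\psi_j(z_k)\ge1$ whenever $k_{j-1}\le k\le k_j$. The norms of the functionals $\psi_j$ tend to $0$, so $\|z_k\|\to\infty$. □

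As in Hundal's example [21], the vectors $v_j$ will turn through successive coordinate planes. For orthonormal vectors $e,e'$ and an integer $p\ge2$, put $h=\pi/(2p)$ and

$$u_i=(\cos h)^{-i}\big(\cos(ih)\,e+\sin(ih)\,e'\big),\qquad i=0,\dots,p.$$

We call any positive multiple of this finite sequence a *quarter turn* from $e$ to $e'$. The increment $u_{i+1}-u_i$ is a positive multiple of $-\sin(ih)\,e+\cos(ih)\,e'$. Therefore

$$\langle u_{i+1}-u_i,u_j\rangle\ge0\quad(i\le j\le p),\qquad\langle u_{i+1}-u_i,e'\rangle\ge0. \tag{4.6}$$

During the turn, the norm increases by the factor $(\cos h)^{-p}$, which tends to $1$ as $p\to\infty$.

**Example 4.2** (Two blocks). Let $\{a_n\}_{n\ge1}$ lie in a compact subinterval of $(0,2)$ and have infinite variation. Since it is bounded, $\sum_n(a_n-a_{n+1})_+=\infty$.

Let $W=\ell_2$, with standard basis $\{e_n\}$, and let $P$ be the projection onto the closed span of $\{e_{n+1}:a_{n+1}<a_n\}$. Take

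$$H_1=\mathbb R\times W,\qquad H_2=Q=PW,\qquad H_3=\mathbb R\times PW,$$

$$A(t,w)=(t,Pw),\qquad By=(0,y).$$

Then $\|A\|=\|B\|=1$, and (4.2) holds with $Ew=((0,w),Pw)$. A direct computation gives $T_\lambda=I+(1-\lambda)P$. The inner products $\langle w,v\rangle_n=\langle T_{a_n}w,v\rangle$ are diagonal, and their norms are uniformly equivalent to the usual one.

Starting from $v_1=e_1$, we construct $\{v_j\}$ in stages. Stage $n$ has $\theta_j=a_n$. It consists of a quarter turn for $\langle\cdot,\cdot\rangle_n$ from the direction of $e_n$ to that of $e_{n+1}$, with growth factor at most $1+2^{-n}$. If it ends at $v$, then stage $n+1$ starts at $v'=T_{a_{n+1}}^{-1}T_{a_n}v$, a positive multiple of $e_{n+1}$.

Between stages, $\xi_{i+1}-\xi_i=0$. For an increment within stage $n$, (4.3) follows from (4.6), because the vectors of later stages are nonnegative combinations of $e_{n+1},e_{n+2},\dots$.

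If $a_{n+1}\ge a_n$, then $\|v'\|_{n+1}=\|v\|_n$. Otherwise,

$$\frac{\|v'\|_{n+1}^2}{\|v\|_n^2}=\frac{2-a_n}{2-a_{n+1}}\le1-\frac{a_n-a_{n+1}}2.$$

The product of these ratios is zero, so $v_j\to0$. Lemma 4.1 now gives a closed convex cone $C$, a starting point and a repetition of $\{a_n\}$ for which the iterates of (1.2) tend to infinity in norm.

**Theorem 4.3.** *For a sequence $\{a_n\}$ in a compact subinterval of $(0,2)$, the following are equivalent.*

(i) $\sum_n|a_{n+1}-a_n|<\infty$.

(ii) *The iteration (1.2) converges weakly for every consistent SEP in Hilbert spaces with $\|A\|,\|B\|\le1$, every starting point and every repetition $\lambda_k=\mu_k$ of $\{a_n\}$.*

*If (i) fails, there is such an iteration with $\|(x_k,y_k)\|\to\infty$.*

*Proof.* Repetition preserves the total variation. Apply Theorem 3.6 and Example 4.2. □

For instance, $a_n=\frac12+\frac{(-1)^n}{4n}$ yields divergence with stepsizes that converge and stay inside Moudafi's interval. So the monotonicity assumption in [1] cannot simply be omitted.

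**Example 4.4** (Three blocks and a constant stepsize). Fix $\lambda\in(0,2)$. Let $W$ be complex $\ell_2$, regarded as a real Hilbert space with $\langle w,v\rangle=\operatorname{Re}\sum_nw_n\bar v_n$. Take $X_2=X_3=W$, and define isometries into $\mathbb R\times W\times W$ by

$$A_1(t,w)=\Big(t,-\frac{1-\mathrm i}2w,-\frac w{\sqrt2}\Big),\qquad A_2x=(0,x,0),\qquad A_3x=\Big(0,-\frac{1+\mathrm i}2x,\frac x{\sqrt2}\Big).$$

Then $Gz=(t,0,0)+A_2(x^2-w)+A_3(x^3-w)$, so (4.2) holds with $Ew=((0,w),w,w)$. Moreover,

$$\langle T_\lambda w,v\rangle=(3-\lambda)\langle w,v\rangle+\lambda\langle A_2w,A_3v\rangle.$$

Hence $T_\lambda^*$ is multiplication by $\kappa=3-\frac32\lambda-\frac{\mathrm i}2\lambda$, which satisfies $\operatorname{Re}\kappa>0>\operatorname{Im}\kappa$. For small $s>0$, the number $\omega=1+\mathrm is/\kappa$ therefore satisfies

$$0<|\omega|<1,\qquad\operatorname{Im}\omega>0,\qquad\operatorname{Re}(\kappa\bar\omega)>0.$$

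Choose $p$ with $\varrho:=|\omega|\cos(\pi/(2p))^{-p}<1$, and let $\theta_j=\lambda$ for all $j$. In stage $n\ge1$, the sequence $\{v_j\}$ first steps from $\varrho^ne_n$ to $\varrho^n\omega e_n$. It then makes a quarter turn in $p$ steps, ending at $\varrho^{n+1}e_{n+1}$, where the next stage begins. Thus $v_j\to0$, and every coordinate of every $v_j$ is a nonnegative multiple of $1$ or $\omega$.

We check (4.3). At the first step of stage $n$, $\xi_{i+1}-\xi_i=\mathrm is\varrho^ne_n$. Its product with every $v_j$ is nonnegative, because $\operatorname{Im}\omega>0$. At a step of the turn, $\xi_{i+1}-\xi_i=\kappa(v_{i+1}-v_i)$, and there are two cases for $j\ge i$.

- If $v_j$ belongs to the same turn, the product equals $(\operatorname{Re}\kappa)\langle v_{i+1}-v_i,v_j\rangle$, which is nonnegative by (4.6).
- If $v_j$ comes later, only coordinate $n+1$ contributes. By (4.6), the product is a nonnegative multiple of $\operatorname{Re}\kappa$ or $\operatorname{Re}(\kappa\bar\omega)$.

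By Lemma 4.1, there are a closed convex cone $C_1$ and a starting point for which (4.1), with the constant stepsize $\lambda$, satisfies $\|z_k\|\to\infty$. Since the $A_i$ are isometries, the case $\lambda=1$ is exact cyclic block minimization of $\|Gz\|^2$.

**Remark 4.5.** The constant in the length bounds of Theorem 3.5 must depend on the dimension. In either example, restrict each $X_i$, $C_i$ and $A_i$ to the span of $x_0^i,\dots,x_N^i$. Each update in (4.1) uniquely minimizes a quadratic function over $C_i$, and for the first $N$ iterations the minimizer lies in this span. So the restricted problem has the same first $N$ iterates. Its initial distance to the solution set is at most $\|z_0\|$, whereas $\|z_N\|\to\infty$.

## 5. The conclusion

In finite dimensions, convexity and solvability suffice for the convergence of the alternating CQ algorithm under (1.3) and of the cyclic block proximal gradient method under (3.2). In Hilbert spaces, both freely varying stepsizes and a third block can cause divergence.

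Two questions remain. The constant obtained from Lemmas 3.2 and 3.3 grows extremely fast with the dimension, and we do not know its true order. Also, our proofs require the objective to decrease, so they do not cover the residual-based stepsizes of [4, 5, 6] inserted directly into (1.2).

## References

[1] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[3] H. Attouch, J. Bolte, P. Redont, A. Soubeyran, Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, J. Convex Anal. 15 (2008), 485-506.

[4] Q.L. Dong, S. He, J. Zhao, Solving the split equality problem without prior knowledge of operator norms, Optimization 64 (2015), 1887-1906.

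[5] P.T. Vuong, J.J. Strodiot, V.H. Nguyen, A gradient projection method for solving split equality and split feasibility problems in Hilbert spaces, Optimization 64 (2015), 2321-2341.

[6] L. Zhong, Y. Peng, Q.L. Dong, X. Qin, A new projection method with a dynamic stepsize for the split equality problem, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 45.

[7] S. Li, B. Tan, Z. Zhou, Self-adaptive-type CQ algorithms for split equality problems, arXiv:2011.07969.

[8] Z.Q. Luo, P. Tseng, On the convergence of the coordinate descent method for convex differentiable minimization, J. Optim. Theory Appl. 72 (1992), 7-35.

[9] P. Tseng, S. Yun, A coordinate gradient descent method for nonsmooth separable minimization, Math. Program. 117 (2009), 387-423.

[10] A. Beck, L. Tetruashvili, On the convergence of block coordinate descent type methods, SIAM J. Optim. 23 (2013), 2037-2060.

[11] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods, Math. Program. 137 (2013), 91-129.

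[12] J. Bolte, S. Sabach, M. Teboulle, Proximal alternating linearized minimization for nonconvex and nonsmooth problems, Math. Program. 146 (2014), 459-494.

[13] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319-3363.

[14] J. Bolte, E. Pauwels, Curiosities and counterexamples in smooth convex optimization, Math. Program. 195 (2022), 553-603.

[15] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geom. Dedicata 38 (1991), 211-227.

[16] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, J. Geom. Anal. 25 (2015), 1211-1239.

[17] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, J. Convex Anal. 29 (2022), 119-128.

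[18] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, J. Optim. Theory Appl. 182 (2019), 81-109.

[19] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, 2011.

[20] P.L. Combettes, B.C. Vũ, Variable metric quasi-Fejér monotonicity, Nonlinear Anal. 78 (2013), 17-31.

[21] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.
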